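# Online Pricing with Confounded Offline Data: Instance-Optimal Regret and the Value of Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical prices are rarely exogenous, because whoever set them knew something about demand that was not recorded. We determine what such data are worth to a seller who learns to price online. The seller offers $m$ products for $T$ periods under linear, logit or other invertible demand, with unknown parameters and an unknown shock distribution. She holds $n$ offline observations whose prices may depend on the shocks in any way. She has no instrument, no model of the old pricing rule and no bound on the confounding.

We give a formula for the optimal instance-dependent regret, and a single algorithm that attains it. The formula holds up to logarithmic factors, for all $n$ and $T$, at every regular instance. Regularity mainly asks that the shock be a bounded part, which the old rule may have seen, plus a Gaussian part, which it did not. For one product with linear demand and a monotone rule, the optimal regret is $\widetilde\Theta\big(\sqrt T\wedge \frac{T}{(n\wedge T)(\delta^2+\rho^2)}\big)$. Here $\delta$ is the distance from the mean historical price to the optimal price, and $\rho$ is the covariance between price and shock. Price dispersion drops out of the known rate, and confounding takes its place. For several products we obtain a necessary and sufficient condition for the data to improve on $\sqrt T$, and we exhibit a new phase with regret $T^{1/3}$.

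**Keywords:** dynamic pricing, offline data, price endogeneity, instance optimality, phase transition

## 1. Introduction

Demand curves are learned in two ways. Econometrics learns them from historical data. Its main obstacle is endogeneity: past prices responded to shocks that the analyst cannot see, so regression is biased. Online pricing learns them by experiment. This avoids the bias, but the experiments cost revenue of order $\sqrt T$ over $T$ periods.

Bu, Simchi-Levi and Xu (2022), henceforth BSX, showed how much of this cost historical data can remove. For one product with linear demand, and outside a corner case, the optimal regret with $n$ offline observations is
$$
\widetilde\Theta\Big(\sqrt T\wedge\frac{T}{n\sigma^2+(n\wedge T)\delta^2}\Big).\tag{1}
$$
Here $\sigma$ is the standard deviation of the historical prices and $\delta$ is the distance from their mean to the optimal price. The result assumes that each historical price is independent of the shock in its own period. That excludes a manager who raises the price when he expects a busy week. We remove the assumption and determine the optimal regret without it, for several products and for nonlinear demand.

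### 1.1. The Model: Online Pricing with Confounded Offline Data

In period $t=1,\dots,T$ the seller posts $p_t\in\mathcal P=[l,u]^m$, where $0<l<u$, and observes the demand
$$
D_t=G(Y_t),\qquad Y_t=\alpha+Bp_t+\varepsilon_t .
$$
The link $G:\mathbb R^m\to\mathbb R^m$ is known and injective, so the seller can recover $Y_t$. Its derivatives of orders one to three are bounded. The identity link gives linear demand. The link $G_k(y)=e^{y_k}/(1+\sum_i e^{y_i})$ gives the logit model with unobserved product quality of Berry (1994).

The pair $(\alpha,B)$ lies in a known compact set $\Theta^\dagger\subset\mathbb R^m\times\mathcal B$. Here $\mathcal B$ is a linear space of $m\times m$ matrices, such as all matrices, the symmetric ones or the diagonal ones. The shocks are i.i.d. with an unknown mean-zero law $F$ satisfying $\mathbb Ee^{x^\top\varepsilon}\le e^{R^2|x|^2/2}$.

Write $\theta=(\alpha,B,F)$ and $r_\theta(p)=\mathbb E[p^\top G(\alpha+Bp+\varepsilon)]$. We assume that $r_\theta$ has a maximizer $\psi(\theta)$ in the interior of $\mathcal P$, and that for a known $\kappa>0$
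$$
r_\theta(\psi(\theta))-r_\theta(p)\ge\kappa|p-\psi(\theta)|^2\qquad(p\in\mathcal P).\tag{2}
$$
Let $\Theta$ be the set of all such $\theta$, and let $p^*$ be the true optimal price.

**Offline data.** The seller holds pairs $(\hat p_i,\hat D_i)$, $i\le n$, with $\hat D_i=G(\hat Y_i)$ and $\hat Y_i=\alpha+B\hat p_i+\hat\varepsilon_i$. The pairs $(\hat p_i,\hat\varepsilon_i)$ are i.i.d. and independent of the online shocks. Their law $Q$ on $\mathcal P\times\mathbb R^m$ is unknown. As in BSX, the offline shock has law $F$. *Nothing is assumed about how the price depends on it.*

**Regret.** An *instance* is a pair $\nu=(\theta,Q)$. A policy $\pi$ chooses each price, possibly at random, from the offline data and the online history. Its regret is
$$
\mathrm{Reg}^\pi_\nu(n,T)=\mathbb E\sum_{t\le T}\big(r_\theta(p^*)-r_\theta(p_t)\big).
$$
We define the *optimal instance-dependent regret* by the hardest two-point problem:
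$$
\mathrm{Reg}^*_\nu(n,T)=\sup_{\nu'}\ \inf_\pi\ \max\big\{\mathrm{Reg}^\pi_\nu(n,T),\ \mathrm{Reg}^\pi_{\nu'}(n,T)\big\}.
$$
The supremum is over all instances. This benchmark is demanding. It is the regret of a seller who is told that the truth is one of two fully specified instances.

**Regular instances.** Fix $M,s,c_0>0$ with $M^2+s^2<R^2$. An instance is *regular* if the following hold.

- **(R1)** $\hat\varepsilon=\xi+\eta$, where $|\xi|\le M$ and $\eta\sim N(0,s^2I)$ is independent of $(\hat p,\xi)$. The joint law of $(\hat p,\xi)$ is otherwise unrestricted.
- **(R2)** The constraints hold with slack. The points $(\alpha,B)$ and $p^*$ are at distance at least $c_0$ from the boundaries of $\Theta^\dagger\subset\mathbb R^m\times\mathcal B$ and $\mathcal P$. Inequality (2) holds with $2\kappa$. Each product has expected demand at least $c_0$ at $p^*$.

The seller does not know $M$, $s$ or $c_0$, or whether the instance is regular.

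### 1.2. Research Question, Observations and Challenges

How much regret can data of unknown origin save? One might expect that a seller who cannot vouch for the old prices must discard everything except their mean. The following observation shows otherwise.

Take one product with linear demand. Selling at the optimal price says nothing about the slope, but it reveals the law of the shocks at no cost. Now compute the offline residuals with a slope that is wrong by $H$. Their variance is
$$
\operatorname{Var}(\hat\varepsilon-H\hat p)=\operatorname{Var}(\varepsilon)-2H\rho+H^2\sigma^2,\qquad\rho=\operatorname{Cov}(\hat p,\hat\varepsilon).\tag{3}
$$
A wrong slope therefore shows up as a mismatch between the offline and online variances. The mismatch is of first order in $H$ only when $\rho\neq0$.

Three difficulties separate this observation from a characterization of regret.

1. Wrong slopes can match too. In (3) the value $H=2\rho/\sigma^2$ does, and with several products whole manifolds of slopes may.
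2. The mismatch may lie in any feature of an unknown distribution, not only in its variance.
3. With several products, some slope errors barely move the optimal price. The seller should not pay to resolve them.

### 1.3. Main Results and Technical Highlights

For $H\in\mathcal B$, consider the *rival* demand model that has slope $B+H$ and agrees with the truth at $p^*$. Put $z=\hat p-p^*$. Under the rival the offline residual is $\hat\varepsilon-Hz$, and we call its law $F_H$. Define
$$
h(H)=d_{\rm H}(F,F_H),\qquad g(H)=|H^\top\omega|,\qquad\omega=\mathbb E[\nabla G(\alpha+Bp^*+\varepsilon)]^\top p^*,
$$
where $d_{\rm H}$ is the Hellinger distance. For linear demand $\omega=p^*$. Thus $h(H)$ measures how visible the rival is in the data, and $g(H)$ is the size of its revenue gradient at $p^*$. For real $n>0$ let
$$
\tau_{n,T}(H)=\begin{cases}T&\text{if }(n\wedge T)\,h(H)^2\le1,\\ h(H)^{-2}&\text{otherwise,}\end{cases}
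$$
$$
\Phi_\nu(n,T)=1+\sup_{H\in\mathcal B\setminus\{0\}}\min\Big\{\frac1{\|H\|^2},\ \tau_{n,T}(H)\,g(H)^2\Big\}.\tag{4}
$$
The two terms are the seller's two options. She can refute the rival by experiment, at total cost $\|H\|^{-2}$. Or she can tolerate it, at cost $g(H)^2$ per period, until the residuals refute it or the horizon ends. That takes $\tau_{n,T}(H)$ periods.

**Main result (Theorems 3 and 4).** With $\Lambda=C(\log T)^{2m+3}$, every regular instance satisfies
$$
c\,\Phi_\nu(16n,T)\ \le\ 1+\mathrm{Reg}^*_\nu(n,T)\ \le\ \Lambda\,\Phi_\nu(n/\Lambda,T).\tag{5}
$$
One algorithm attains the upper bound at all regular instances at once, and has regret $O(\sqrt{T\log T})$ at every other instance. The constants are uniform, so the instance may vary with $n$ and $T$.

Table 1 evaluates (4). It uses a quadratic form $\mathcal I$, which is the Fisher information of the family $F_H$ at $H=0$, and its minimum $\mathcal I_*$ over $H\in\mathcal B$ with $\|H\|=1$. We call $H$ *invisible* if $\mathcal I(H)=0$.

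**Table 1. Optimal regret, up to logarithmic factors.** In the last three rows the instance is held fixed.

| Setting | Optimal regret |
|---|---|
| One product, linear demand, monotone pricing rule | $\sqrt T\wedge\dfrac{T}{(n\wedge T)(\delta^2+\rho^2)}$ |
| Diagonal slopes, as in logit demand, and any pricing rule | $\sqrt T\wedge\dfrac{T}{(n\wedge T)\,\mathcal I_*}$ |
| Only $H=0$ is invisible | $\sqrt T\wedge(1+T/n)$ |
| Some invisible $H$ has $g(H)>0$ | $\sqrt T$, for every $n$ |
| All other cases | at most $\sqrt T\wedge(T^{1/3}+T/n)$, and this rate occurs |

Two ideas drive the proofs. For the upper bound, we perturb prices by the current uncertainty about the *optimal price*, not about the parameters. This takes the cheaper option in (4) against every rival simultaneously. For the lower bound, we hide a rival in one of two ways: by changing the old pricing rule, or by changing the shock distribution.

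### 1.4. Key Insights: The Value of Endogeneity and a Third Phase

**Confounding replaces dispersion.** The form $\mathcal I$ depends on the pricing rule only through $\mathbb E[\hat p\mid\hat\varepsilon]$. Price variation that is independent of the shock contributes nothing to it. A perfectly randomized experiment centered at $p^*$ leaves the regret at $\sqrt T$ if the seller cannot be sure that it was randomized.

**A good predecessor can leave good data.** By (1), a predecessor who always charged $p^*$ leaves nothing of value. A better one, who also responded optimally to private information about demand, still has $\delta=0$. Yet $T$ of his observations make the regret polylogarithmic, for one product or for any number with symmetric cross-price effects (Proposition 1).

**There is a third phase.** With abundant data and a fixed instance, one product gives regret $\widetilde\Theta(1)$ or $\widetilde\Theta(\sqrt T)$. Two products can give $\widetilde\Theta(T^{1/3})$. No exponent strictly between $1/3$ and $1/2$ is possible.

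### 1.5. Structure and Notations

Section 2 reviews related work. Section 3 treats one product with linear demand, and Section 4 treats the general model. Section 5 concludes. All proofs are in the appendices.

We take $T\ge3$ and $n\ge1$, and write $\lambda=\log T$ and $a\wedge b=\min\{a,b\}$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. The matrix $\nabla G$ is the Jacobian. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the known primitives and, for regular instances, on $M,s,c_0$. We write $\asymp$ for equality up to constants and $\widetilde\Theta$ for equality up to powers of $\log T$.

We normalize $d_{\rm H}^2(F_1,F_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Total variation is then at most $d_{\rm H}$, and $d_{\rm H}^2$ is subadditive over product measures. The density of $N(0,s^2I)$ is $\gamma$.

## 2. Related Literature

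### 2.1. Dynamic Pricing and Bandits with Offline Data

The $\sqrt T$ rate, and the role of demand curves that cross at the optimal price, go back to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). BSX is the closest work. When all historical prices coincide, $\rho=0$ and our rate equals theirs.

Cheung and Lyu (2024) and Zhang, Zhu and Xie (2025) study offline data generated under a shifted parameter, and show that a guaranteed gain needs information about the shift. Our data have the right parameter but endogenous prices, and no bound on the resulting regression bias is needed. Nambiar, Simchi-Levi and Wang (2019) correct an endogeneity that arises online, by adding random price shocks.

In bandits, confounded data have been turned into bounds on mean rewards (Zhang and Bareinboim 2017, Huang and Wu 2023) and into linear constraints on the parameter (Tennenholtz et al. 2021). To our knowledge, the optimal regret of pricing with endogenous offline data has not been determined before.

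### 2.2. Identification and Two-Point Rates

The identification principle behind (3) is not new. The indicator "offline or online" is a binary instrument that is independent of the shock. Such instruments can identify slopes through variances (Rigobon 2003, Rothenhäusler et al. 2019) or through whole distributions (Torgovitsky 2015, Poirier 2017, Saengkyongam et al. 2022). Here the seller chooses one of the two regimes and pays for it, and identification may be weak or fail. Our results quantify the regret in all of these cases.

The two-point benchmark follows Donoho and Liu (1991) and Cai and Low (2015). Lemma 1 uses the fact that a likelihood-ratio threshold nearly preserves Hellinger distance (Bhatt et al. 2021, Pensia et al. 2023). Compton and Valiant (2025) used this fact to attain two-point rates in location estimation, and our residual test adapts their idea. Their guarantee, like (5), loses logarithmic factors in the sample size. Elimination in doubling epochs is standard (Lattimore and Szepesvári 2020).

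## 3. Single Product

In this section $m=1$ and $G$ is the identity. This is the model of BSX without exogeneity.

### 3.1. RM Algorithm and Regret Upper Bound

The *residual matching* (RM) algorithm runs in epochs $j=1,2,\dots$ until time $T$. Put
$$
L_j=2^j,\qquad N_j=n\wedge L_j,\qquad\epsilon_j=K\sqrt{\lambda/L_j},
$$
where $K$ is a large constant that depends only on the known primitives.

**Algorithm 1 (RM).** Set $\mathcal C_0=\Theta$. In epoch $j$:

1. Let $q_j$ and $a_j$ be the center and half-length of the smallest closed interval containing $\psi(\mathcal C_{j-1})$. If $\mathcal C_{j-1}$ is empty, keep the previous values.
2. Charge each of $q_{j,0}=q_j$ and $q_{j,1}=q_j+a_j$ for $L_j$ periods. Let $\bar Y_{j,k}$ be the average of $Y_t$ at $q_{j,k}$.
3. Let $\mathcal C_j$ consist of those $\theta'=(\alpha',B',F')\in\mathcal C_{j-1}$ that pass both tests below.
   - *Online test:* $|\bar Y_{j,k}-\alpha'-B'q_{j,k}|\le\epsilon_j$ for each $k$.
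   - *Offline test,* applied if $N_j\ge\lambda$: the $n$ residuals $\hat Y_i-\alpha'-B'\hat p_i$ have empirical mean within $K\sqrt{\lambda/N_j}$ of zero. Their empirical variance is within $K\sqrt{\lambda/N_j}$ of that of the $L_j$ observations at $q_{j,0}$.

The law $F'$ plays no role here, so $\mathcal C_j$ is a planar region cut out by linear and quadratic inequalities.

Let $\delta=|\mathbb E\hat p-p^*|$ and $\rho=\operatorname{Cov}(\hat p,\hat\varepsilon)$. With $\bar p$ the average historical price, their sample versions are $\hat\delta=|\bar p-p^*|$ and $\hat\rho=\frac1n\sum_i(\hat p_i-\bar p)\hat\varepsilon_i$.

**Theorem 1.** *At every instance, regular or not, RM satisfies*
$$
\mathrm{Reg}^{\rm RM}_\nu(n,T)\le C\min\Big\{\sqrt{T\log T},\ \frac{(T/n+\log T)\log T}{\delta^2+\rho^2}\Big\}.
$$
*More generally, let the offline shocks be i.i.d. with law $F$, and let the historical prices be arbitrary, possibly randomized, functions of all $n$ of them. Then with probability at least $1-1/T$, the loss $\sum_t(r_\theta(p^*)-r_\theta(p_t))$ obeys the same bound with $\hat\delta,\hat\rho$ in place of $\delta,\rho$.*

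The second statement covers predecessors who learned as they went, and even those who foresaw future shocks.

The spurious root of (3) costs nothing extra. It lies at distance at least of order $|\rho|$ from the truth, so the online test removes it at cost $O(\rho^{-2}\log T)$.

### 3.2. Lower Bound on Regret

Call the pricing rule of a regular instance *monotone* if $\mathbb E[\hat p\mid\xi]$ is a monotone function of $\xi$. This includes all exogenous rules, and all rules under which stronger demand leads to a higher average price.

**Theorem 2.** *At every regular instance with a monotone pricing rule,*
$$
1+\mathrm{Reg}^*_\nu(n,T)\ge c\Big(\sqrt T\wedge\frac{T}{(n\wedge T)(\delta^2+\rho^2)}\Big).
$$

The bound holds at each such instance, whatever the dispersion of its prices.

### 3.3. Phase Transitions and Inverse-Square Law

**Corollary 1.** *At every regular instance with a monotone pricing rule,*
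$$
1+\mathrm{Reg}^*_\nu(n,T)=\widetilde\Theta\Big(\sqrt T\wedge\frac{T}{(n\wedge T)(\delta^2+\rho^2)}\Big).
$$

Put $\Delta^2=\delta^2+\rho^2$. If $\Delta\le T^{-1/4}$, the rate is $\sqrt T$ for every $n$. Otherwise it stays at $\sqrt T$ until $n$ reaches $\sqrt T/\Delta^2$, falls as $T/(n\Delta^2)$ until $n=T$, and then stays at $\Delta^{-2}$. So the inverse-square law of BSX holds in the endogeneity $\rho$ as well as in the distance $\delta$.

## 4. Multiple Products and Nonlinear Demand

Two moments are not enough for general pricing rules. The modified algorithm compares whole distributions.

### 4.1. M-RM Algorithm and Regret Upper Bound

Let $\mathcal A$ be the class of sets $\{x\in\mathbb R^m:P(x)>0\}$, where $P$ is a polynomial of degree at most $\lceil\lambda\rceil$. Define
$$
d_{\mathcal A}(F_1,F_2)=\sup_{A\in\mathcal A}\big|\sqrt{F_1(A)}-\sqrt{F_2(A)}\big|.
$$
This pseudometric is unchanged when both laws are translated by the same vector. The triangle inequality in $L^2(A)$ gives $d_{\mathcal A}\le d_{\rm H}$. Unlike $d_{\rm H}$, it can be estimated from samples of any distribution at nearly the parametric rate.

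Put $\chi=(G,\nabla G)$, $v_{\max}=\operatorname{diam}(\mathcal P)\max_{\Theta^\dagger}\|B\|$ and $w=K\lambda^{m+1/2}$.

**Algorithm 2 (M-RM).** Set $\mathcal C_0=\Theta$. In epoch $j$:

1. Take the smallest closed axis-parallel box containing $\psi(\mathcal C_{j-1})$, or the previous box if $\mathcal C_{j-1}$ is empty. Let $q_j$ be its center and $a_j$ half its longest side.
2. Charge each of $q_{j,0}=q_j$ and $q_{j,k}=q_j\pm a_je_k$, $k=1,\dots,m$, for $L_j$ periods. The signs are chosen to stay in $\mathcal P$. Let $\mathcal T_j$ be the set of periods spent at $q_{j,0}$.
3. Let $\mathcal C_j$ consist of those $\theta'\in\mathcal C_{j-1}$ that pass both tests below.
   - *Online test:* $|\bar Y_{j,k}-\alpha'-B'q_{j,k}|\le\epsilon_j$ for each $k$, and
   $$\sup_{|v|\le v_{\max}}\Big|\frac1{L_j}\sum_{t\in\mathcal T_j}\chi(Y_t+v)-\mathbb E_{\varepsilon'\sim F'}\,\chi(\alpha'+B'q_j+\varepsilon'+v)\Big|\le\epsilon_j.$$
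   - *Offline test:* the empirical laws of $(\hat Y_i-B'\hat p_i)_{i\le N_j}$ and $(Y_t-B'q_j)_{t\in\mathcal T_j}$ are within $2w/\sqrt{N_j}$ in $d_{\mathcal A}$.

For linear demand, the second part of the online test follows from the first.

**Theorem 3.** *M-RM has regret at most $C\sqrt{T\log T}$ at every instance. At every regular instance, with $\Lambda=C(\log T)^{2m+3}$,*
$$
\max\big\{\mathrm{Reg}^{\text{M-RM}}_\nu(n,T),\ 1+\mathrm{Reg}^*_\nu(n,T)\big\}\le\Lambda\,\Phi_\nu(n/\Lambda,T).
$$

The offline test is valid at every instance. The next lemma shows that at regular instances it is also nearly as powerful as a test that knows $F$ and $F_H$.

**Lemma 1.** *For $i=1,2$, let $F_i$ be the law of $\xi_i+\eta$, where $|\xi_i|\le M'$ and $\eta\sim N(0,s^2I)$ is independent of $\xi_i$. Then, with $C$ depending only on $M'/s$,*
$$
d_{\rm H}^2(F_1,F_2)\le C\big(\lambda\,d_{\mathcal A}^2(F_1,F_2)+1/T\big).
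$$

### 4.2. Lower Bound on Regret

**Theorem 4.** *At every regular instance, $1+\mathrm{Reg}^*_\nu(n,T)\ge c\,\Phi_\nu(16n,T)$.*

The proof completes each rival $H$ to an instance $\nu'$.

- If $nh(H)^2$ is small, we keep the shock law and change the old pricing rule. The offline sample is too small to reveal the change.
- Otherwise we keep the law of the offline data exactly and change the shock law to a translate of $F_H$. The seller then needs about $h(H)^{-2}$ online periods to notice.

In both cases, finding out sooner requires experiments that cost about $\|H\|^{-2}$. In the first case $\nu'$ need not satisfy (R1). This is consistent with the model, in which the seller knows nothing about the old rule.

### 4.3. Phase Transitions and Generalized Inverse-Square Law

At a regular instance, let $f$ be the density of $F$ and let $\mu(x)=\mathbb E[z\mid\hat\varepsilon=x]$. Define
$$
\mathcal I(H)=\int\frac{\big(\operatorname{div}(fH\mu)\big)^2}{f},\qquad\mathcal I_*=\min_{H\in\mathcal B,\ \|H\|=1}\mathcal I(H).
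$$

**Lemma 2.** *At a regular instance, every $m\times m$ matrix $H$ satisfies*
$$
\mathcal I(H)\le C\|H\|^2,\qquad\big|2h(H)-\sqrt{\mathcal I(H)}\big|\le C\|H\|^2,\tag{6}
$$
$$
|H\,\mathbb Ez|+\|H\Gamma+\Gamma^\top H^\top\|\le C\sqrt{\mathcal I(H)},\qquad\text{where }\Gamma=\mathbb E[z\hat\varepsilon^\top].\tag{7}
$$

With diagonal slopes, as in the standard logit model, one number summarizes the quality of the offline data.

**Corollary 2.** *If all matrices in $\mathcal B$ are diagonal, then every regular instance satisfies*
$$
\Phi_\nu(n,T)\asymp\sqrt T\wedge\frac{T}{(n\wedge T)\,\mathcal I_*}.
$$
*Hence $1+\mathrm{Reg}^*_\nu(n,T)$ has this rate up to logarithmic factors.*

By (7), $\mathcal I_*>0$ as soon as every product's price is correlated with its own shock. This is the textbook situation in which logit demand needs instruments. For one product, $\mathcal I_*=0$ means that the integrable function $f\mu$ is constant, and hence zero. So the data fail to improve on $\sqrt T$ exactly when $\mathbb E[\hat p\mid\hat\varepsilon]=p^*$ almost surely.

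For general $\mathcal B$, let $\mathcal N=\{H\in\mathcal B:\mathcal I(H)=0\}$ be the linear space of invisible directions.

**Theorem 5.** *Fix a regular instance, and let constants depend on it.*

*(a) If $\mathcal N=\{0\}$, then $\Phi_\nu(n,T)\asymp\sqrt T\wedge(1+T/n)$.*

*(b) If $g(H)>0$ for some $H\in\mathcal N$, then $\Phi_\nu(n,T)\asymp\sqrt T$ for every $n$.*

*(c) In all other cases,*
$$
c\big(\sqrt T\wedge(1+T/n)\big)\le\Phi_\nu(n,T)\le C\big(\sqrt T\wedge(T^{1/3}+T/n)\big).
$$

By (5), these bounds hold for the optimal regret up to logarithmic factors. So confounded data can improve the exponent $1/2$ if and only if $g$ vanishes on $\mathcal N$. All three behaviors occur under linear demand.

**Proposition 1.** *Consider regular instances with linear demand, and put $A=-(B+B^\top)^{-1}$.*

*(a) Suppose the predecessor saw a private signal and charged the conditionally optimal price $\hat p=p^*+A\zeta$, where $\zeta=\mathbb E[\xi\mid\text{signal}]$ has nonsingular covariance. If all matrices in $\mathcal B$ are symmetric, then case (a) of Theorem 5 holds.*

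*(b) Suppose instead that $m\ge2$, that $\mathcal B$ contains all matrices, and that $\hat p=p^*+A\xi$ with $\xi$ spherically symmetric. Then case (b) holds.*

*(c) Let $m=2$ and let $\mathcal B$ be the symmetric matrices. Use orthonormal coordinates whose first axis points along $p^*$. Let $(U_1,U_2)$ be uniform on a small circle around the origin, and let $\xi=(0,U_1)$ and $z=(U_1,U_2)$. Then*
$$
\Phi_\nu(n,T)\asymp\sqrt T\wedge(T^{1/3}+T/n).
$$

In (c), a curve of slopes fits the data to second order. At distance $b$ along it, the optimal price moves by about $b^2$. Refuting that rival costs $b^{-2}$ and tolerating it costs $Tb^4$. The two balance at $T^{1/3}$.

## 5. Conclusion

Formula (4) determines, instance by instance, how much confounded offline data reduce the regret of online pricing. The seller's own sales reveal the law of the shocks, and this law turns the endogenous part of the old prices into information about the slope.

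The results have three limits. First, they rely on shocks that enter $Y_t$ additively and have the same law offline and online. BSX assume this too, but here it carries the identification. Second, the matching bounds are proved only at regular instances. Third, M-RM is not claimed to be computationally efficient, and its logarithmic factor grows with $m$. It remains open whether an efficient algorithm with polynomial dependence on $m$ attains (4), and which exponents below $1/3$ occur.

## Appendix A. Proofs of Statements in Section 3

### A.1. Preparations Common to Both Algorithms

We work in the general model. For $m=1$ and linear demand, the two algorithms have the same online test. There are $O(\lambda)$ epochs, the $L_j$ of the completed epochs sum to at most $T$, and $a_{j+1}\le a_j\le C$.

**The good event.** Given the past, the shocks of an epoch are i.i.d. with law $F$. Since $\chi$ is Lipschitz, each average in the online test is an average of i.i.d. sub-Gaussian vectors, and it is Lipschitz in $v$. Take a union bound over the epochs and over a grid of $v$ with mesh $1/T$. For $K$ large, the true $\theta$ then passes all online tests with probability at least $1-1/(2T)$.

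Sections A.2 and B.2 each give an event of probability at least $1-1/(2T)$ on which $\theta$ passes all offline tests. Let $\mathcal E$ be the intersection of the online and offline events. Its complement contributes at most $C$ to the regret.

On $\mathcal E$, every box contains $p^*$. Since $\nabla r_\theta(p^*)=0$ and $\nabla^2r_\theta$ is bounded, the loss in epoch $j$ is at most $CW_j$, where
$$
W_j=L_ja_j^2,\qquad W_1\le C.
$$

**Lemma 3.** *On $\mathcal E$, for every completed epoch $j$ there is $\theta'\in\mathcal C_j$ such that $H=B'-B$ satisfies*
$$
a_j\|H\|\le C\epsilon_j,\qquad|\alpha'-\alpha+Hp^*|\le C\epsilon_j,\qquad a_{j+1}\le C\big(g(H)+\epsilon_j\big).\tag{8}
$$

*Proof.* By the definition of $a_{j+1}$, we can choose $\theta'\in\mathcal C_j$ so that $p'=\psi(\theta')$ satisfies $|p'-p^*|\ge a_{j+1}/2$. Both $\theta$ and $\theta'$ pass the online test, so $|\alpha'-\alpha+Hq_{j,k}|\le2\epsilon_j$ for all $k$. Subtracting the case $k=0$ gives $a_j|He_k|\le4\epsilon_j$, which is the first bound. The second follows because $|q_j-p^*|\le Ca_j$.

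For the third, write $Y_\theta(p)=\alpha+Bp+\varepsilon$ and $\omega_\theta(p)=\mathbb E[\nabla G(Y_\theta(p))]^\top p$. Then
$$
\nabla r_\theta(p)=\mathbb E\,G(Y_\theta(p))+B^\top\omega_\theta(p).\tag{9}
$$
Let $p$ lie in the box of epoch $j$, and put $v=B(p-q_j)$. Then
$$
Y_\theta(p)=Y_\theta(q_j)+v,\qquad Y_{\theta'}(p)=Y_{\theta'}(q_j)+v+H(p-q_j).
$$
The online test, the Lipschitz property of $\chi$ and the first bound in (8) give
$$
\big|\mathbb E\chi(Y_{\theta'}(p))-\mathbb E\chi(Y_\theta(p))\big|\le C\epsilon_j .
$$
Also $|\omega_\theta(p)-\omega|\le Ca_j$. By (9), $|\nabla(r_{\theta'}-r_\theta)(p)-H^\top\omega|\le C\epsilon_j$ throughout the box. The box is convex and contains $p^*$ and $p'$. Adding (2) for $\theta$ and for $\theta'$ therefore gives
$$
2\kappa|p'-p^*|^2\le(r_{\theta'}-r_\theta)(p')-(r_{\theta'}-r_\theta)(p^*)\le\big(g(H)+C\epsilon_j\big)|p'-p^*|.\qquad\square
$$

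Since $g(H)\le C\|H\|$, (8) gives $a_{j+1}^2\le Ca_j(\|H\|+\epsilon_j)\le C\epsilon_j$. Hence $W_{j+1}\le C\sqrt{\lambda L_j}$. Summing over $j$ proves the bound $C\sqrt{T\log T}$ in Theorems 1 and 3.

### A.2. Proof of Theorem 1

We prove the second statement first. At the true parameter, the offline residuals are the shocks $\hat\varepsilon_i$, whatever the prices were. By the Hoeffding and Bernstein inequalities, with probability at least $1-1/(2T)$ the true parameter passes all offline tests and
$$
\frac1n\sum_i\hat\varepsilon_i^2\le C(1+\lambda/n).
$$
Put $\hat\Delta=\hat\delta+|\hat\rho|$ and $x_j=\sqrt{\lambda/N_j}$. On $\mathcal E$, Cauchy–Schwarz gives $\hat\Delta^2\le C(1+\lambda/n)$. We claim that every completed epoch satisfies
$$
a_{j+1}\hat\Delta\le Cx_j.\tag{10}
$$
If $N_j<\lambda$, this follows from the bound on $\hat\Delta$.

Let $N_j\ge\lambda$, so that $\hat\Delta\le C$. Take $\theta'$ and $H$ from Lemma 3. Both $\theta$ and $\theta'$ pass the offline test. With $\hat\sigma^2$ the empirical variance of the historical prices, this gives
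$$
|\alpha'-\alpha+H\bar p|\le2Kx_j,\qquad|H^2\hat\sigma^2-2H\hat\rho|\le2Kx_j .
$$
Together with (8) and $\epsilon_j\le Kx_j$, these imply
$$
|H|\hat\Delta\le C(x_j+H^2).\tag{11}
$$
If $|H|\le\epsilon_j$, then $a_{j+1}\le C\epsilon_j$ by (8), and (10) holds. Otherwise $a_{j+1}\le C|H|$. Multiplying (11) by $a_{j+1}/|H|$ then gives $a_{j+1}\hat\Delta\le C(x_j+a_j|H|)\le Cx_j$. This proves (10).

By (10), $W_{j+1}\hat\Delta^2\le C\lambda(1+L_j/n)$. Also $W_1\hat\Delta^2\le C\lambda$. Summing gives
$$
\sum_jW_j\le C\lambda(\lambda+T/n)/\hat\Delta^2,
$$
which proves the second statement.

Now let the data be i.i.d., and put $\Delta_1=\delta+|\rho|\le C$. The variables $\hat p_i$, $\hat\varepsilon_i$ and $\hat p_i\hat\varepsilon_i$ are sub-Gaussian. So $|\hat\Delta-\Delta_1|\le C_1\sqrt{\lambda/n}$ with probability at least $1-1/T$. If $\Delta_1\ge2C_1\sqrt{\lambda/n}$, then $\hat\Delta\ge\Delta_1/2$ on this event, and the first statement follows. Otherwise the second term of its minimum is at least $cT$, and the bound of A.1 suffices. $\square$

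### A.3. Proofs of Theorem 2 and Corollary 1

By Theorem 4 and Corollary 2, which are proved in Appendix B, it suffices to show that $\mathcal I_*=\mathcal I(1)\asymp\delta^2+\rho^2$. The lower estimate is (7).

For the upper estimate, put $k(\xi)=\mathbb E[z\mid\xi]$. Then $f(x)\mu(x)=\mathbb E[k(\xi)\gamma(x-\xi)]$, so
$$
(f\mu)'(x)=\mathbb Ez\cdot\mathbb E\gamma'(x-\xi)+\operatorname{Cov}\big(k(\xi),\gamma'(x-\xi)\big).
$$
Let $\tilde\xi$ be an independent copy of $\xi$. For any function $\phi$ that is $L$-Lipschitz on $[-M,M]$,
$$
\big|\operatorname{Cov}(k(\xi),\phi(\xi))\big|\le\tfrac L2\,\mathbb E\big[|k(\xi)-k(\tilde\xi)|\,|\xi-\tilde\xi|\big]=L\,\big|\operatorname{Cov}(k(\xi),\xi)\big|=L|\rho| .
$$
The first equality uses the monotonicity of $k$.

For $|y|\le M$ we have $|\gamma'(x-y)|+|\gamma''(x-y)|\le Ce^{C|x|}\gamma(x)$ and $\gamma(x-y)\ge ce^{-C|x|}\gamma(x)$. Hence
$$
\mathcal I(1)\le C(\delta+|\rho|)^2\int e^{C|x|}\gamma(x)\,dx\le C(\delta^2+\rho^2).\qquad\square
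$$

## Appendix B. Proofs of Statements in Section 4

### B.1. Proof of Lemma 1

The density of $F_i$ is
$$
f_i(x)=\gamma(x)\,\mathbb E\big[e^{-|\xi_i|^2/(2s^2)}e^{x^\top\xi_i/s^2}\big].
$$
Replace the second exponential by its Taylor polynomial of degree $k=\lceil\lambda\rceil$. This gives a polynomial $P_i$ of degree at most $k$ with
$$
\int|f_i-\gamma P_i|\le\mathbb E\sum_{d>k}\frac{|\eta^\top\xi_i/s^2|^d}{d!}\le e^{-k}\,\mathbb E\exp\big(e\,|\eta^\top\xi_i|/s^2\big)\le\frac CT .
$$
Write $D=d_{\mathcal A}(F_1,F_2)$. For $y\in(0,1]$, the set $A=\{P_1-(1+y)P_2>0\}$ belongs to $\mathcal A$. Using the approximation twice,
$$
\int\big(f_1-(1+y)f_2\big)_+\le\int_A\gamma\big(P_1-(1+y)P_2\big)+\frac CT\le F_1(A)-(1+y)F_2(A)+\frac CT .
$$
Moreover
$$
F_1(A)\le\big(\sqrt{F_2(A)}+D\big)^2\le(1+y)F_2(A)+2D^2/y .
$$
So $\int(f_1-(1+y)f_2)_+\le2D^2/y+C/T$. Use this for $y\ge1/T$ and the trivial bound $1$ for $y<1/T$. This gives
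$$
\int_0^1\!\!\int\big(f_1-(1+y)f_2\big)_+\,dx\,dy\le2D^2\lambda+\frac CT .
$$
At a point where $f_1>f_2$,
$$
\int_0^1(f_1-f_2-yf_2)_+\,dy\ge\int_0^1(f_1-f_2-yf_1)_+\,dy=\frac{(f_1-f_2)^2}{2f_1}\ge\frac12\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .
$$
This bounds the part of $d_{\rm H}^2$ that comes from $\{f_1>f_2\}$. Exchanging the indices bounds the rest. $\square$

### B.2. Proof of Theorem 3

**Step 1: the offline test is valid.** We use two standard facts.

- The positivity sets of a $V$-dimensional vector space of functions have VC dimension at most $V$ (Dudley 1978).
- Let a class of sets have VC dimension at most $V$, and let $P_N$ be the empirical law of $N$ i.i.d. draws from $P$. With probability at least $1-2\beta$, every set $A$ in the class satisfies
$$
\big|\sqrt{P_N(A)}-\sqrt{P(A)}\big|\le2\sqrt{\frac{V\log(2N+1)+\log(4/\beta)}{N}} .
$$

The second fact follows from the two relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) and Sauer's lemma.

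Consider the sets $\{(p,x):x-Hp\in A\}$, with $A\in\mathcal A$ and $H$ any matrix. They are positivity sets of polynomials of degree at most $\lceil\lambda\rceil$ in $2m$ variables, so their VC dimension is at most $C\lambda^{2m}$. For $K$ large, with probability at least $1-1/(2T)$, every completed epoch therefore satisfies both of the following.

- The empirical law of $(\varepsilon_t)_{t\in\mathcal T_j}$ is within $w/\sqrt{N_j}$ of $F$ in $d_{\mathcal A}$.
- For all $H$, the empirical law of $(\hat\varepsilon_i-H\hat p_i)_{i\le N_j}$ is within $w/\sqrt{N_j}$ of the law of $\hat\varepsilon-H\hat p$.

Taking $H=0$ shows that $\theta$ passes all offline tests. This step does not use regularity.

**Step 2: surviving rivals are hard to see.** Let the instance be regular, work on $\mathcal E$, and take $H$ from Lemma 3. Translate both samples of the offline test by $Hp^*-\alpha$. They become $\hat\varepsilon_i-H(\hat p_i-p^*)$ and $\varepsilon_t+v$, where $v=H(p^*-q_j)$. Let $F^v$ be the law of $\varepsilon+v$. By Step 1 and the triangle inequality,
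$$
d_{\mathcal A}(F_H,F^v)\le4w/\sqrt{N_j}.
$$
By (R1) and data processing, $d_{\rm H}(F,F^v)$ is at most the Hellinger distance between $N(0,s^2I)$ and $N(v,s^2I)$, which is at most $|v|/(2s)$. By (8), $|v|\le C\epsilon_j$. Hence $d_{\mathcal A}(F,F_H)\le Cw/\sqrt{N_j}$.

The vector $\xi-Hz$ is bounded by a constant and independent of $\eta$. Lemma 1 therefore gives
$$
N_j\,h(H)^2\le\Lambda_0:=C\lambda^{2m+2},\tag{12}
$$
where we take $C\ge1$.

**Step 3: the cost of an epoch.** Let $\tau=\tau_{n/\Lambda_0,\,T}(H)$. We claim that $L_j\le\Lambda_0\tau$. This is clear in the first case of the definition of $\tau$. In the second case $nh(H)^2>\Lambda_0$, so (12) forces $N_j=L_j$. Then $L_j\le\Lambda_0h(H)^{-2}=\Lambda_0\tau$.

If $g(H)\le\epsilon_j$, then (8) gives $W_{j+1}\le CL_j\epsilon_j^2\le C\lambda$. Otherwise $H\ne0$, and (8) gives both
$$
W_{j+1}\le CL_j\,g(H)^2\le C\Lambda_0\,\tau\,g(H)^2\qquad\text{and}\qquad W_{j+1}\le2L_ja_j^2\le C\lambda\|H\|^{-2}.
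$$
In either case $W_{j+1}\le C\Lambda_0\Phi_\nu(n/\Lambda_0,T)$. So on $\mathcal E$,
$$
\sum_jW_j\le\bar W:=C\lambda\Lambda_0\,\Phi_\nu(n/\Lambda_0,T).
$$
Since $\Phi_\nu$ is nonincreasing in $n$, the regret bound follows with $\Lambda=C\lambda\Lambda_0$.

**Step 4: the bound on $\mathrm{Reg}^*_\nu$.** Fix any instance $\nu'=(\theta',Q')$. Run M-RM with one change. Just before an epoch that would take $\sum_jW_j$ above $\bar W$, switch permanently to the price $\psi(\theta')$.

Under $\nu$, the switch never happens on $\mathcal E$. Under $\nu'$, on its own good event, the loss is at most $C\bar W$ before the switch and zero after it. Both regrets are therefore at most $C\bar W$. $\square$

### B.3. Proof of Theorem 4

Fix $H\in\mathcal B\setminus\{0\}$. Write $h=h(H)$, $g=g(H)$, $\tau=\tau_{16n,T}(H)$ and $V=\min\{\|H\|^{-2},\tau g^2\}$. It suffices to prove $\mathrm{Reg}^*_\nu\ge cV$ whenever $V$ exceeds a large constant $V_0$. In that case $\|H\|\le V_0^{-1/2}$ is as small as we wish. By (6), which is proved independently in B.4, we may assume $h\le1/4$.

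**Step 1: the alternative instance.** In both cases below $B'=B+H$.

*Case A: $16nh^2\le1$.* Here $\tau=T$, and we put $t_0=T$. Let $\alpha'=\alpha-Hp^*$ and $F'=F$. Under $\nu$,
$$
\hat Y=\alpha'+B'\hat p+e,\qquad e=\hat\varepsilon-Hz\sim F_H .
$$
Let $\mathcal K(dp\mid e)$ be the conditional law of $\hat p$ given $e$. The laws $F$ and $F_H$ have positive densities, so we may define
$$
Q'(dp,de)=\mathcal K(dp\mid e)\,F(de).
$$
The law $Q'$ and the law of $(\hat p,e)$ share the kernel $\mathcal K$. Hence the laws of one offline observation under $\nu$ and $\nu'$ are at Hellinger distance $h$.

*Case B: $16nh^2>1$.* Here $\tau=T\wedge h^{-2}$, so $h\le gV_0^{-1/2}$. Put $t_0=T\wedge\lfloor1/(16h^2)\rfloor\ge\tau/32$. Let $\alpha'=\alpha-H\,\mathbb E\hat p$, and let $Q'$ be the law of $\big(\hat p,\ \hat\varepsilon-H(\hat p-\mathbb E\hat p)\big)$. The offline data have exactly the same law under $\nu$ and $\nu'$.

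The new shock is $\eta$ plus an independent mean-zero vector of norm at most $M+C\|H\|$. By Hoeffding's lemma and $M^2+s^2<R^2$, it satisfies the sub-Gaussian condition when $\|H\|$ is small.

In both cases, the online observation at price $p$ under $\nu'$ has the form
$$
Y=\alpha+Bp+H(p-p^*)+e,\tag{13}
$$
with $e\sim F$ in Case A and $e\sim F_H$ in Case B.

**Step 2: $\theta'$ belongs to $\Theta$.** By (R2), $(\alpha',B')\in\Theta^\dagger$. It remains to check (2). Realize $e$ in (13) as $\hat\varepsilon$ or as $\hat\varepsilon-Hz$. The bounds on the derivatives of $G$ then show that $r_{\theta'}-r_\theta$ and its first two derivatives are at most $C\|H\|$ on $\mathcal P$.

By (R2), $\nabla^2r_\theta(p^*)\preceq-4\kappa I$. The third derivatives of $r_\theta$ are bounded. So, for small $\|H\|$, we have $\nabla^2r_{\theta'}\preceq-2\kappa I$ on a ball $\mathcal U\subset\mathcal P$ of constant radius around $p^*$.

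Any maximizer $p'$ of $r_{\theta'}$ satisfies $2\kappa|p'-p^*|^2\le C\|H\|$, so it is interior to $\mathcal U$. This gives (2) for $\theta'$ on $\mathcal U$. Outside $\mathcal U$, again for small $\|H\|$,
$$
r_{\theta'}(p')-r_{\theta'}(p)\ge2\kappa|p-p^*|^2-C\|H\|\ge\kappa|p-p'|^2 .
$$

**Step 3: the optimal prices differ.** In Case A, the law of $Y$ at $p^*$ is unchanged. So (9) gives $\nabla r_{\theta'}(p^*)=H^\top\omega$.

In Case B, Cauchy–Schwarz gives, for any function $\phi$,
$$
|\mathbb E_F\phi-\mathbb E_{F_H}\phi|\le h\,\big(2\,\mathbb E_F\phi^2+2\,\mathbb E_{F_H}\phi^2\big)^{1/2}.
$$
Apply this to the entries of $\chi(\alpha+Bp^*+\cdot)$, which grow at most linearly. Then (9) gives $|\nabla r_{\theta'}(p^*)-H^\top\omega|\le Ch\le g/2$, for $V_0$ large.

In both cases $\nabla r_{\theta'}$ is Lipschitz and vanishes at $p'$. Hence $|p'-p^*|\ge cg$.

**Step 4: no policy does well at both instances.** Fix a policy $\pi$. If $\mathrm{Reg}^\pi_\nu\ge\kappa s^2/(4\|H\|^2)$, we are done, so assume otherwise.

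Let $\mathbb P$ and $\mathbb P'$ be the laws of the offline data and the first $t_0$ periods under $\nu$ and $\nu'$. Let $\widetilde{\mathbb P}$ be the law when the offline data come from $\nu$ and the online data follow (13) with $e\sim F$.

By (R1) and data processing, $\mathrm{KL}(F\,\|\,F^v)\le|v|^2/(2s^2)$, where $F^v$ is the translate of $F$ by $v$. The chain rule and (2) give
$$
\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})\le\frac{\|H\|^2}{2s^2}\,\mathbb E\sum_{t\le t_0}|p_t-p^*|^2\le\frac{\|H\|^2\,\mathrm{Reg}^\pi_\nu}{2s^2\kappa}\le\frac18 .
$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le1/4$.

In Case A, $\widetilde{\mathbb P}$ and $\mathbb P'$ differ only in the law of the $n$ offline observations. So $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P')\le\sqrt n\,h\le1/4$. In Case B, they differ only in the law of the $t_0$ online variables $e$. So $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P')\le\sqrt{t_0}\,h\le1/4$. In both cases $\mathrm{TV}(\mathbb P,\mathbb P')\le1/2$.

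For $t\le t_0$, let $E_t=\{|p_t-p^*|\ge|p'-p^*|/2\}$. Then $\mathbb P(E_t)+\mathbb P'(E_t^c)\ge1/2$, and on $E_t^c$ we have $|p_t-p'|\ge|p'-p^*|/2$. By (2),
$$
\mathrm{Reg}^\pi_\nu+\mathrm{Reg}^\pi_{\nu'}\ge\frac{\kappa\,t_0\,|p'-p^*|^2}{8}\ge c\,\tau g^2\ge cV .\qquad\square
$$

### B.4. Proof of Lemma 2

We have $f(x)\mu(x)=\mathbb E[z\,\gamma(x-\xi)]$ and $\nabla\gamma(y)=-y\gamma(y)/s^2$. Therefore
$$
S_H:=\frac{\operatorname{div}(fH\mu)}{f}(\hat\varepsilon)=-\frac1{s^2}\,\mathbb E[\eta^\top Hz\mid\hat\varepsilon],\qquad\mathcal I(H)=\mathbb ES_H^2\le C\|H\|^2 .
$$
The second bound in (6) is now trivial for $\|H\|>1$. Let $\|H\|\le1$ and put
$$
Z=\exp\Big(-\frac{\eta^\top Hz}{s^2}-\frac{|Hz|^2}{2s^2}\Big).
$$
The density of $F_H$ is $f_H(x)=\mathbb E\,\gamma(x-\xi+Hz)$. Hence $X:=(f_H/f)(\hat\varepsilon)-1$ equals $\mathbb E[Z-1\mid\hat\varepsilon]$. Since $z$ is bounded and $\eta$ is Gaussian, Taylor's formula gives
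$$
\|Z-1\|_{L^4}\le C\|H\|,\qquad\|Z-1+\eta^\top Hz/s^2\|_{L^2}\le C\|H\|^2 .
$$
By Jensen's inequality, $\|X\|_{L^4}\le C\|H\|$ and $\|X-S_H\|_{L^2}\le C\|H\|^2$. Finally, $h(H)=\|\sqrt{1+X}-1\|_{L^2}$ and $|\sqrt{1+X}-1-X/2|\le X^2/2$. This proves (6).

For a polynomial $\phi$, Gaussian integration by parts gives
$$
\mathbb E[S_H\,\phi(\hat\varepsilon)]=-\mathbb E\big[(Hz)^\top\nabla\phi(\hat\varepsilon)\big].
$$
Taking $\phi(x)=x_i$ and $\phi(x)=x_ix_k$, and applying Cauchy–Schwarz, proves (7). $\square$

### B.5. Proofs of Corollary 2 and Theorem 5

The arguments hold for all real $n>0$. Write $N=n\wedge T$ and $\tau=\tau_{n,T}(H)$, and let $V(H)$ be the minimum in (4). The definitions give three facts:
$$
V(H)\le\frac{\sqrt T\,g(H)}{\|H\|}\le C\sqrt T,\qquad\tau\,h(H)^2\le\frac TN,\qquad Nh(H)^2\le1\ \Rightarrow\ \tau=T.\tag{14}
$$

**Corollary 2.** At $p^*$, (9) gives $B^\top\omega=-\mathbb E\,G(Y_\theta(p^*))$. For diagonal $B$, (R2) then gives $|\omega_k|\ge c$ for every $k$. Hence $g(H)\asymp\|H\|$ on $\mathcal B$.

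For the upper bound, (14) lets us assume $\mathcal I_*>0$. Let $c_1$ be a small constant. If $\|H\|\ge c_1\sqrt{\mathcal I_*}$, then $V(H)\le C/\mathcal I_*$. Otherwise (6) gives $h(H)\ge\frac14\sqrt{\mathcal I_*}\,\|H\|$, and (14) gives
$$
V(H)\le\frac TN\cdot\frac{g(H)^2}{h(H)^2}\le\frac{CT}{N\mathcal I_*}.
$$
The additive $1$ in (4) is absorbed because $\mathcal I_*\le C$.

For the lower bound, let $H_*$ attain $\mathcal I_*$. Take $H=bH_*$ with $b^2=c_2\big(T^{-1/2}\wedge(N\mathcal I_*)^{-1}\big)$ and $c_2$ small. By (6),
$$
Nh(H)^2\le CN(b^2\mathcal I_*+b^4)\le1 .
$$
So $V(H)\ge\min\{b^{-2},cTb^2\}\ge cTb^2$, as required.

Replacing $n$ by $16n$ or $n/\Lambda$ changes the rate by at most a logarithmic factor. The last assertion thus follows from (5). $\square$

**Theorem 5.** The lower bound in (a) and (c) holds at every regular instance. Take $H=bB$ with $b^2=c_2(T^{-1/2}\wedge N^{-1})$. By (9) and (R2), $g(H)\ge c_0b$. By (6), $Nh(H)^2\le1$. Hence $V(H)\ge c(\sqrt T\wedge T/N)$.

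For (b), take $H_0\in\mathcal N$ with $g(H_0)>0$, and put $H=c_2T^{-1/4}H_0$. By (6), $Th(H)^2\le1$. So $V(H)\ge c\sqrt T$, and (14) gives the matching upper bound.

In cases (a) and (c), the linear map $H\mapsto H^\top\omega$ vanishes on $\mathcal N$, the kernel of the positive semidefinite form $\mathcal I$ on $\mathcal B$. By finite dimensionality and (6),
$$
g(H)\le C\sqrt{\mathcal I(H)}\le C\big(h(H)+\|H\|^2\big)\qquad(H\in\mathcal B).
$$
If $h(H)\ge\|H\|^2$, then (14) gives $V(H)\le CT/N$. If $h(H)<\|H\|^2$, then
$$
V(H)\le\min\{\|H\|^{-2},\ CT\|H\|^4\}\le CT^{1/3}.
$$
With the first fact in (14), this proves (c).

In case (a), $h(H)<\|H\|^2$ implies $\|H\|\le C\sqrt{\mathcal I(H)}\le C\|H\|^2$. Then $V(H)\le\|H\|^{-2}\le C$, which proves (a). $\square$

### B.6. Proof of Proposition 1

By (2), $A$ is positive definite.

**(a)** Let $\Sigma$ be the covariance of $\zeta$. Then $\Gamma=A\,\mathbb E[\zeta\xi^\top]=A\Sigma$. If $H\in\mathcal N$, then (7) gives $HA\Sigma+\Sigma AH=0$. Multiply by $AHA$ and take the trace. The result is $2\|A^{1/2}HA\Sigma^{1/2}\|_{\rm F}^2=0$, in the Frobenius norm. So $H=0$.

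**(b)** Choose a skew-symmetric $J$ with $Jp^*\ne0$, and put $H=JA^{-1}$. Then $Hz=J\xi$ and $\xi^\top J\xi=0$, so
$$
\mathbb E[\eta^\top Hz\mid\hat\varepsilon]=\hat\varepsilon^\top J\,\mathbb E[\xi\mid\hat\varepsilon].
$$
By spherical symmetry, $\mathbb E[\xi\mid\hat\varepsilon]$ is parallel to $\hat\varepsilon$, so this expression vanishes. Hence $\mathcal I(H)=0$, while $g(H)=|A^{-1}Jp^*|>0$.

**(c)** Here $\Gamma=\mathbb E[U_1^2]\,e_1e_2^\top$. If $H\in\mathcal N$, then (7) gives $He_1e_2^\top+e_2e_1^\top H=0$. This forces $He_1=0$, and hence $g(H)=0$. So case (b) of Theorem 5 does not occur. That theorem gives the upper bound, and also the lower bound $c(\sqrt T\wedge T/n)$. It remains to show that $\Phi_\nu\ge cT^{1/3}$.

For small $b>0$ put
$$
H=\begin{pmatrix}0&1-\cos b\\1-\cos b&\sin b\end{pmatrix}.
$$
Then $\|H\|\asymp b$ and $g(H)=(1-\cos b)|p^*|\asymp b^2$. The rotated pair
$$
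U_1'=U_1\cos b-U_2\sin b,\qquad U_2'=U_1\sin b+U_2\cos b
$$
has the same law as $(U_1,U_2)$. Moreover
$$
\xi-Hz=\big(-(1-\cos b)(U_2'\cos b-U_1'\sin b),\ U_1'\big).
$$
Hence $F_H=F_{\widetilde H}$, where
$$
\widetilde H=(1-\cos b)\begin{pmatrix}-\sin b&\cos b\\0&0\end{pmatrix}.
$$
By the symmetry $U_2\mapsto-U_2$, the second coordinate of $\mu$ is zero. So $\mathcal I(\widetilde H)$ depends only on the first column of $\widetilde H$, which has norm at most $b^3$. Applying (6) to $\widetilde H$ gives
$$
h(H)=h(\widetilde H)\le C(b^3+b^4).
$$
Take $b=c_2T^{-1/6}$ with $c_2$ small. Then $Th(H)^2\le1$, and
$$
V(H)\ge c\min\{b^{-2},\ Tb^4\}\ge cT^{1/3}.\qquad\square
$$
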